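\documentclass{article}
\usepackage{amsmath,amssymb,indentfirst}
\usepackage[margin=1.15in]{geometry}

\begin{document}

\title{A Short Proof of the Oracle Property of Updatable\\
Inverse Probability Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhang, Lin \& Wang (2023) that the updatable inverse probability weighting (UIPW) estimator in a generalized linear model is asymptotically normal with the oracle covariance. The two updating equations telescope exactly into a single estimating equation. One deterministic induction then bounds all past estimation errors, and one expectation shows that their total effect is negligible. Only the total sample size has to diverge; the number and the sizes of the batches are arbitrary. The original statement needs three clarifications, concerning the normalization of the scores, the choice of roots and the integrability of derivatives. We make these explicit, and show by examples that the first two cannot be omitted.
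\end{abstract}

\noindent{\it\textbf{Keywords}}: Streaming data; Missing at random; Renewable estimation; Asymptotic normality; Maximal inequality.

\section{Introduction}

When data arrive in batches and cannot be kept, an estimator has to be revised from the newest batch and a few stored summaries. Each revision makes an approximation error. The main theoretical question is whether these errors stay negligible after arbitrarily many revisions.

Lin \& Xi (2011) and Schifano et al.\ (2016) aggregated linearized estimating equations, under restrictions on the growth of the number of batches. Luo \& Song (2020) introduced renewable estimation for the generalized linear model (GLM) in order to lift such restrictions. Leung et al.\ (2025) studied an online generalized method of moments for time series, with separate arguments for different batch-size regimes. Gao et al.\ (2026) and Weng et al.\ (2026) obtained error bounds that are uniform over the updates for high-dimensional GLMs and quantile regression. They assume sub-Gaussian covariates and lower bounds on the batch sizes.

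For responses missing at random, Zhang, Lin \& Wang (2023), referred to below as ZLW, combined renewable estimation with the weighting of Horvitz \& Thompson (1952). Their main result, Theorem 3, states that the resulting UIPW estimator has the same normal limit as the full-data estimator, whatever the number of batches. Their proof imports a limit theorem for the propensity estimator from Luo \& Song (2020). It then runs one induction for consistency and another for normality. Both start from the large-sample behaviour of the first batch and pass $o_p(1)$ terms from one update to the next, which by itself gives no control over a growing number of updates.

We prove this theorem by a shorter route. The contributions are as follows.
\begin{itemize}
\item[(a)] The two steps of the algorithm, including the mixed-derivative terms, are reduced exactly to one equation. No separate theory for the propensity estimator is needed.
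\item[(b)] A one-line induction, applied path by path and indexed by observations, gives consistency and the rate together. Its bounds do not involve the batch sizes, so no case distinction among them arises.
\item[(c)] The correction for the estimated propensity in the covariance formula of ZLW is seen to be zero, which removes its computation from the proof.
\end{itemize}

Several ingredients are known. For one-step procedures, the identification of the renewable equation with a sum of Taylor expansions underlies Luo \& Song (2020) and is explicit in Gao et al.\ (2026) and Weng et al.\ (2026). The last two papers also carry the historical score forward and bound the errors inductively, and their arguments are the closest to ours. Obtaining a local root by contraction is classical; see Jacod \& S{\o}rensen (2018). The offline form of (c) is known from Wooldridge (2007). No result of these papers is used. Beyond calculus and basic measure theory, we need the strong law of large numbers, the central limit theorem, the contraction principle and the H\'ajek--R\'enyi inequality.

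Section 2 defines the estimator and states the results. Section 3 discusses small and unequal batches, and Section 4 concludes. The proofs are in the Appendix.

\section{Updatable inverse probability weighting estimation}
\subsection{Methodology}

Let $W_i=(\delta_i,Y_i,X_i)$, $i\ge1$, be independent copies of $W=(\delta,Y,X)$. Given $X$, the response follows a GLM with mean $\mu=g^{-1}(X^\top\beta)$ and variance $\phi v(\mu)$, at $\beta=\beta^0$. It is observed when $\delta=1$, and $P(\delta=1\mid X,Y)=\pi(X;\alpha^0)$ for a known function $\pi$ with values in $(0,1)$. Write $\theta=(\alpha,\beta)$, with true value $\theta^0$. The scores of one observation are
\[
V(W;\alpha)=\frac{(\delta-\pi)\nabla_\alpha\pi}{\pi(1-\pi)},\qquad
S(W;\theta)=\frac{\delta}{\pi}\,\frac{Y-\mu}{v(\mu)g'(\mu)}\,X,\qquad
U=\begin{pmatrix}V\\ S\end{pmatrix}.
\]
Put $H=-\nabla_\alpha V$, $R_\alpha=\nabla_\alpha S$ and $R_\beta=\nabla_\beta S$. The mixed derivative $R_{\alpha\beta}=\nabla_\alpha\nabla_\beta S$ is regarded as a bilinear map $R_{\alpha\beta}[\xi,\zeta]$ of an increment $\xi$ of $\alpha$ and an increment $\zeta$ of $\beta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

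The batches have sizes $n_j\ge1$ and index sets $\mathbf i_j=\{N_{j-1}+1,\ldots,N_j\}$, where $N_j=n_1+\cdots+n_j$. Let $\mathbf V_j(\alpha)$ and $\mathbf S_j(\theta)$ be the \emph{sums} of the scores over $\mathbf i_j$. Let $\mathbf H_j$, $\mathbf R_{\alpha,j}$, $\mathbf R_{\beta,j}$ and $\mathbf R_{\alpha\beta,j}$ be the corresponding sums of derivatives, evaluated at the $j$-th estimate $\hat\theta_j=(\hat\alpha_j,\hat\beta_j)$. ZLW display batch averages in their Section 2 but calculate with sums in their Appendix. The two give the same estimator for equal batch sizes; for unequal sizes, see Example 1.

Equations (9) and (7) of ZLW, which define $\hat\alpha_k$ and then $\hat\beta_k$, together read $G_k(\hat\theta_k)=0$, where
\begin{equation}\label{G}
G_k(\theta)=
\begin{pmatrix}
\mathbf V_k(\alpha)-\sum_{j<k}\mathbf H_j(\alpha-\hat\alpha_{k-1})\\[3pt]
\mathbf S_k(\theta)+\sum_{j<k}\mathbf L_{1j}(\alpha-\hat\alpha_{k-1})
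+\sum_{j<k}\mathbf L_{2j}(\beta-\hat\beta_{k-1})
\end{pmatrix},
\end{equation}
\[
\mathbf L_{1j}=\mathbf R_{\alpha,j}+\mathbf R_{\alpha\beta,j}[\,\cdot\,,\hat\beta_{k-1}-\hat\beta_j],\qquad
\mathbf L_{2j}=\mathbf R_{\beta,j}+\mathbf R_{\alpha\beta,j}[\alpha-\hat\alpha_j,\,\cdot\,].
\]

It remains to say which root is meant. The regularity conditions are local, so, as in classical likelihood theory, we take roots in a fixed small ball $B=\{\theta:|\theta-\theta^0|\le r\}$. While few data have been seen there may be no root at all (Example 2), and ZLW leave this case open. We complete the definition by carrying the unsolved part of the equation forward. Set $e_0=0$ and, for $k\ge1$, let
\begin{equation}\label{def}
\hat\theta_k=\begin{cases}
\text{a root of $G_k+e_{k-1}$ in $B$},&\text{if one exists},\\
\text{any point of $B$},&\text{otherwise},
\end{cases}
\qquad e_k=G_k(\hat\theta_k)+e_{k-1},
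\end{equation}
all choices being measurable. Thus $e_k=0$ whenever a root is found. Theorem 2(i) shows that the convention affects only the start of the stream. In the regime $n_1\to\infty$, from which the proof of ZLW starts, it is never invoked, with probability tending to one.

\subsection{Theoretical properties}

The conditions of ZLW are the following, for some open neighbourhoods $\omega_\alpha$ of $\alpha^0$ and $\omega_\beta$ of $\beta^0$.

\smallskip
\noindent C1. There is $c>0$ with $\inf_x\pi(x;\alpha)>c$ on $\omega_\alpha$.\\
C2. The information matrix $\mathcal I_\alpha=E[VV^\top]$ is finite and positive definite on $\omega_\alpha$.\\
C3. On $\omega_\alpha$, the function $\pi(x;\cdot)$ is of class $C^2$ and Lipschitz.\\
C4. The conditional variance of $Y$ given $X$ is bounded.\\
C5. The matrix $\mathcal I_\beta=E[XX^\top/\{\pi(X;\alpha^0)v(\mu)g'(\mu)^2\}]$ is positive definite on $\omega_\beta$.\\
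C6. The third $\beta$-derivatives of the cumulant term of the GLM log-likelihood have an integrable bound on $\omega_\beta$.\\
C7. The log-likelihood is of class $C^2$ in $\beta$. The derivatives $R_\beta$ and $R_\alpha$ are Lipschitz on $\omega_\beta$ and $\omega_\alpha$, respectively.\\
C8. The expectation in C5 is bounded on $\omega_\beta$.
\smallskip

This list does not say how the smoothness bounds depend on the observation. Throughout, C3 and C7 are understood in the following dominated sense.
\begin{itemize}
\item In C7, $R_\beta(W;\theta^0)$ and the Lipschitz constant of $R_\beta(W;\alpha^0,\cdot)$ are integrable. ZLW rely on this when they apply the law of large numbers to $R_\beta$ and treat the Lipschitz constant of a batch as $O_p(n_k)$.
\item In C3, the Lipschitz constant is free of $x$, and $\|H\|$ has an integrable bound near $\alpha^0$.
\end{itemize}
For a general $\pi$, the bound on $H$ is an assumption that ZLW do not write down. For the logistic propensity, for which their formula for $\mathcal I_\alpha$ is written, the whole second item follows from C1. Indeed, suppose that $\omega_\alpha$ contains the closed ball of radius $2s$ about $\alpha^0$, and let $|\alpha-\alpha^0|\le s$. Then C1 at the point $\alpha-sx/|x|$ gives $1-\pi(x;\alpha)\le e^{-x^\top\alpha}\le c^{-1}e^{-s|x|}$. Hence $\nabla_\alpha\pi=\pi(1-\pi)x$ and $H=\pi(1-\pi)xx^\top$ are bounded near $\alpha^0$.

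For $i\in\mathbf i_j$, put $t_i=\hat\theta_j$ and define the polynomial
\[
Q_i(\theta)=U(W_i;t_i)+\nabla U(W_i;t_i)(\theta-t_i)
+\begin{pmatrix}0\\ R_{\alpha\beta}(W_i;t_i)[\alpha-\hat\alpha_j,\beta-\hat\beta_j]\end{pmatrix}.
\]
This is what the algorithm remembers of observation $i$, as the following identity shows.

\medskip
\textbf{Lemma 1.} Let $F_k(\theta)=\sum_{i\le N_{k-1}}Q_i(\theta)+\sum_{i\in\mathbf i_k}U(W_i;\theta)$. For every $k\ge1$,
\[
G_k+e_{k-1}=F_k\qquad\text{and}\qquad e_k=\sum_{i\le N_k}Q_i(\hat\theta_k).
\]

Appendix A.1 contains the proof. In the next two theorems, the limit $N_k\to\infty$ may be taken along any sequence of designs $(k;n_1,\ldots,n_k)$. Quantities without an argument are evaluated at $\theta^0$, and
\[
A=E\big[XX^\top/\{v(\mu)g'(\mu)^2\}\big],\qquad \Gamma=\operatorname{diag}(\mathcal I_\alpha,A).
\]

\textbf{Theorem 2.} Assume C1--C8. For every sufficiently small $r>0$ the following hold.
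\begin{itemize}
\item[(i)] There is an almost surely finite $\tau$, not depending on the batch sizes, such that $G_k+e_{k-1}$ has exactly one root in $B$ whenever $N_k\ge\tau$. Consequently the original equation $G_k(\hat\theta_k)=0$ holds whenever $N_{k-1}\ge\tau$, and it holds for all $k\ge1$ if $n_1\ge\tau$.
\item[(ii)] As $N_k\to\infty$,
\begin{equation}\label{lin}
\sqrt{N_k}\,(\hat\theta_k-\theta^0)=\frac1{\sqrt{N_k}}\sum_{i\le N_k}\Gamma^{-1}U(W_i;\theta^0)+o_p(1).
\end{equation}
In particular, $\hat\alpha_k$ and $\hat\beta_k$ are consistent.
\end{itemize}

This is proved in Appendix A.2. The main theorem of ZLW is read off from it in Appendix A.3.

\medskip
\textbf{Theorem 3.} Assume C1--C8 and let $r$ be as in Theorem 2. With no restriction on $k$ or on the batch sizes,
\[
\sqrt{N_k}\,(\hat\beta_k-\beta^0)\overset{d}{\to}N(0,\Sigma^0)\quad\text{as }N_k\to\infty,
\]
where
\[
\Sigma^0=A^{-1}\operatorname{Var}(S-J)A^{-1},\qquad J=E[SV^\top]\,\mathcal I_\alpha^{-1}V.
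\]
Moreover $J=0$, so that $\Sigma^0=\phi A^{-1}\mathcal I_\beta A^{-1}$.

\medskip
\textbf{Remark 1.} The oracle estimator $\hat\beta^*_{N_k}$ is the special case of a single batch of size $N_k$. The leading term of (\ref{lin}) does not depend on the batching, so $\hat\beta_k-\hat\beta^*_{N_k}=o_p(N_k^{-1/2})$.

\medskip
\textbf{Remark 2.} The first block of (\ref{lin}) gives $\sqrt{N_k}(\hat\alpha_k-\alpha^0)\overset{d}{\to}N(0,\mathcal I_\alpha^{-1})$, which is the lemma that ZLW import. The proof does not use C4 or C6, and it uses C8 only for the finiteness of $\mathcal I_\beta$, which C5 presupposes. Their consistency theorem under C1--C7 is therefore also covered.

\section{The case of small or unequal batches}

Two examples show that the statement of ZLW cannot hold with its definitions read literally. In both, $X\equiv1$, $Y\sim N(\beta^0,1)$, $\pi(\alpha)=1/(1+e^{-\alpha})$ and $\alpha^0=0$, so all conditions of Section 2.2 hold. Let $\bar\delta_j$ be the response rate in batch $j$ and $\bar Y_j$ the mean of its observed responses.

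\medskip
\textit{Example 1.} Use batch averages instead of sums in (\ref{G}), with $k=2$, $n_1=m$ and $n_2=m^2$. With probability tending to one, $\hat\alpha_1=\operatorname{logit}\bar\delta_1$, $\hat\beta_1=\bar Y_1$, and the second update is
\begin{align*}
\bar\delta_1(1-\bar\delta_1)(\hat\alpha_2-\hat\alpha_1)&=\bar\delta_2-\pi(\hat\alpha_2),\\
\{1-(1-\bar\delta_1)(\hat\alpha_2-\hat\alpha_1)\}(\hat\beta_2-\bar Y_1)&=\{\bar\delta_2/\pi(\hat\alpha_2)\}(\bar Y_2-\hat\beta_2).
\end{align*}
By the first line, $\hat\alpha_2$ lies between $\operatorname{logit}\bar\delta_1$ and $\operatorname{logit}\bar\delta_2$. Both factors in braces therefore tend to one in probability, and $\sqrt m(\hat\beta_2-\beta^0)\overset{d}{\to}N(0,1/2)$. Hence $\sqrt{N_2}(\hat\beta_2-\beta^0)$ is not even tight.

\medskip
\textit{Example 2.} Keep $n_1$ fixed and let $k\to\infty$. The first equation is $\pi(\alpha)=\bar\delta_1$. It has no solution with probability $2^{1-n_1}$. Without a convention such as (\ref{def}), the estimator is undefined with a probability that does not tend to zero.

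\medskip
A short first batch may also produce early roots that exist but lie far from $\theta^0$. The argument extends to such a start, with no convention at all.

\medskip
\textbf{Corollary 4.} Assume C1--C8, let $r$ be as in Theorem 2 and fix $n_1,n_2,\ldots$. Suppose that, on some event, a sequence $(\hat\theta_k)$ satisfies $G_k(\hat\theta_k)=0$ for all $k$ and lies in $B$ for all large $k$. Then (\ref{lin}) holds on that event. In particular, Theorem 3 holds for every strongly consistent sequence of roots.

\medskip
The few changes needed are listed in Appendix A.4.

\section{Conclusions and future works}

The UIPW estimator solves the full-data estimating equation with each past score replaced by a Taylor polynomial. Among $N$ observations, the $i$-th is expanded at a distance $O_p(N^{1/4}i^{-3/4})$ from the true value, uniformly in $i$. These distances sum to $O_p(\sqrt N)$, so the Taylor errors sum to $o_p(\sqrt N)$. This accounts for the oracle property and for the irrelevance of the batch sizes.

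The results are local, as are C1--C8. We do not claim that the recursion reaches $B$ from an arbitrary root of a first batch of fixed size. That question calls for global assumptions on the model and is left for further study.

\section*{Appendix A}

\subsection*{A.1. Proof of Lemma 1}

Every bilinear map satisfies $R[\xi,\zeta]-R[\xi',\zeta']=R[\xi-\xi',\zeta']+R[\xi,\zeta-\zeta']$. Apply this with $(\xi,\zeta)=\theta-\hat\theta_j$ and $(\xi',\zeta')=\hat\theta_{k-1}-\hat\theta_j$. It shows that the terms with index $j$ in (\ref{G}) equal $\sum_{i\in\mathbf i_j}\{Q_i(\theta)-Q_i(\hat\theta_{k-1})\}$. Hence
\[
G_k(\theta)=F_k(\theta)-\sum_{i\le N_{k-1}}Q_i(\hat\theta_{k-1}).
\]
Since $Q_i(\hat\theta_k)=U(W_i;\hat\theta_k)$ for $i\in\mathbf i_k$, we also have $F_k(\hat\theta_k)=\sum_{i\le N_k}Q_i(\hat\theta_k)$. Thus $G_k(\hat\theta_k)=F_k(\hat\theta_k)-F_{k-1}(\hat\theta_{k-1})$, with $F_0=0$. The sum $e_k=\sum_{j\le k}G_j(\hat\theta_j)$ telescopes to $F_k(\hat\theta_k)$, and both claims follow. \hfill$\square$

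\subsection*{A.2. Proof of Theorem 2}

\textit{Step 1: one observation.} At $\theta^0$ we have $E[\delta-\pi\mid X]=0$ and $E[Y-\mu\mid\delta,X]=0$. Conditioning on $X$, or on $(\delta,X)$, gives
\begin{equation}\label{mom}
EU=0,\quad EH=\mathcal I_\alpha,\quad ER_\alpha=0,\quad ER_\beta=-A,\quad
E[SV^\top]=0,\quad E[SS^\top]=\phi\mathcal I_\beta .
\end{equation}
Thus $E|U|^2<\infty$ and $E\nabla U=-\Gamma$. The matrix $\Gamma$ is invertible by C2 and C5, because $c\,\mathcal I_\beta\preceq A\preceq\mathcal I_\beta$.

On a small ball about $\theta^0$, the function $U$ is continuously differentiable, and $\|\nabla U\|$ and $\|R_{\alpha\beta}\|$ are bounded by an integrable $M(W)$. To see this, note that replacing $\alpha^0$ by $\alpha$ multiplies $S$ and $R_\beta$ by a factor in $(0,1/c)$. So C7 gives an integrable bound for $R_\beta$, and the mean value inequality gives one for $S$. Next, $R_\alpha=-S\,\nabla_\alpha\pi^\top/\pi$ and $R_{\alpha\beta}[\xi,\zeta]=-(\xi^\top\nabla_\alpha\pi/\pi)R_\beta\zeta$, where $\nabla_\alpha\pi/\pi$ is bounded by C1 and C3. Finally, $H$ is dominated by C3.

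From now on translate the parameter so that $\theta^0=0$. Put $u_i=\Gamma^{-1}U(W_i;\cdot)$ and $q_i=\Gamma^{-1}Q_i$, and for small $\rho\ge0$ define
\[
m_i(\rho)=\sup_{|\theta|\le\rho}\|\nabla u_i(\theta)-\nabla u_i(0)\|+2\rho\|\Gamma^{-1}\|M(W_i).
\]
These functions are i.i.d.\ and nondecreasing. By dominated convergence, $\bar m(\rho)=Em_i(\rho)\to0$ as $\rho\to0$. Fix any $r>0$ with $\bar m(r)<1/32$.

Suppose that $|t_i|\le\rho\le r$. On the ball $|\theta|\le\rho$, the bilinear term of $Q_i$ has a derivative of norm at most $M(W_i)|\theta-t_i|\le2\rho M(W_i)$. Hence, on that ball,
\begin{equation}\label{der}
\|\nabla u_i(\theta)-\nabla u_i(0)\|\le m_i(\rho),\qquad
\|\nabla q_i(\theta)-\nabla u_i(0)\|\le m_i(\rho).
\end{equation}
Integrate the first bound from $0$ to $t_i$ and the second from $t_i$ to $\theta$. Since $q_i(t_i)=u_i(t_i)$, this yields
\begin{equation}\label{tay}
|q_i(\theta)-u_i(0)-\nabla u_i(0)\theta|\le m_i(\rho)\,(|t_i|+|\theta-t_i|).
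\end{equation}

\textit{Step 2: the root.} Let $Z_n=\sum_{i\le n}u_i(0)$ and $D_n=\sum_{i\le n}\{\nabla u_i(0)+I\}$. By (\ref{mom}) and the strong law, almost surely $Z_n/n\to0$, $D_n/n\to0$ and $n^{-1}\sum_{i\le n}m_i(r)\to\bar m(r)$. Summation by parts turns the last limit into $n^{-1/4}\sum_{i\le n}m_i(r)i^{-3/4}\to4\bar m(r)<1/8$. So there is an almost surely finite $\tau$, determined by the sequence $(W_i)$ alone, such that for all $n\ge\tau$
\begin{equation}\label{good}
|Z_n|\le\frac{rn}4,\qquad \|D_n\|\le\frac n4,\qquad \sum_{i\le n}m_i(r)\,i^{-3/4}\le\frac{n^{1/4}}8.
\end{equation}
The third inequality implies $\sum_{i\le n}m_i(r)\le n/8$.

Let $N_k\ge\tau$ and $\Phi(\theta)=\theta+\Gamma^{-1}F_k(\theta)/N_k$. By (\ref{der}), $\|\nabla\Phi\|\le1/4+1/8<1/2$ on $B$. By (\ref{tay}) at $\theta=0$,
\[
N_k|\Phi(0)|\le|Z_{N_k}|+2\sum_{i\le N_{k-1}}m_i(r)|t_i|\le\frac{rN_k}2 .
\]
So $\Phi$ is a contraction of $B$ into itself, and $F_k$ has exactly one root in $B$. With Lemma 1 this proves (i). Moreover $|\hat\theta_k|=|\Phi(\hat\theta_k)|\le|\Phi(0)|+|\hat\theta_k|/2$, whence
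\begin{equation}\label{rec}
N_k|\hat\theta_k|\le2|Z_{N_k}|+4\sum_{i\le N_{k-1}}m_i(r)|t_i|\qquad\text{if }N_k\ge\tau .
\end{equation}

\textit{Step 3: all past errors.} Write $N=N_k$ and $K_N=r\tau^{3/4}+4\max_{n\le N}n^{-1/4}|Z_n|$. We claim that
\begin{equation}\label{env}
|\hat\theta_j|\le K_NN_j^{-3/4}\qquad\text{for all }j\le k .
\end{equation}
If $N_j<\tau$, this holds because $|\hat\theta_j|\le r$. Otherwise assume it for the earlier batches, so that $|t_i|\le K_Ni^{-3/4}$ for $i\le N_{j-1}$. Then (\ref{rec}) and (\ref{good}) give
\[
N_j|\hat\theta_j|\le\tfrac12K_NN_j^{1/4}+4K_N\cdot\tfrac18N_j^{1/4}=K_NN_j^{1/4},
\]
which proves the claim.

The inequality of H\'ajek \& R\'enyi (1955) states that, for independent centred real variables $z_n$ with finite variances, constants $c_1\ge\cdots\ge c_N>0$ and $\lambda>0$,
\[
P\Big(\max_{n\le N}c_n|z_1+\cdots+z_n|\ge\lambda\Big)\le\lambda^{-2}\sum_{n\le N}c_n^2\,Ez_n^2 .
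\]
Apply it to each coordinate of $Z_n$ with $c_n=n^{-1/4}$. As $\sum_{n\le N}n^{-1/2}\le2\sqrt N$, we get $K_N=O_p(N^{1/4})$.

\smallskip
\textit{Step 4: the remainder.} Fix $\kappa>0$ and let $\mathcal E_N=\{\tau\le N,\ K_N\le\kappa N^{1/4}\}$. On this event, by (\ref{env}), for each $i\le N$ both $|t_i|$ and $|\hat\theta_k|$ are at most the \emph{nonrandom} number
\[
\rho_i=\min\{r,\ \kappa N^{1/4}i^{-3/4}\}.
\]
Also $\sum_{i\le N}q_i(\hat\theta_k)=0$ by Lemma 1 and Step 2. Summing (\ref{tay}) at $\theta=\hat\theta_k$, and using $|\hat\theta_k|\le\kappa/\sqrt N$, we obtain on $\mathcal E_N$
\begin{equation}\label{rem}
\Big|\sqrt N\,\hat\theta_k-\frac{Z_N}{\sqrt N}\Big|\le\frac{\kappa\|D_N\|}N+\frac3{\sqrt N}\sum_{i\le N}\rho_i\,m_i(\rho_i).
\end{equation}
The first term on the right tends to zero almost surely. For the second, split the sum at $i=\sqrt N$ and use $\sum_{i\le x}i^{-3/4}\le4x^{1/4}$. Its expectation is at most
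\[
12\kappa\Big\{N^{-1/8}\,\bar m(r)+\bar m\big(\min\{r,\kappa N^{-1/8}\}\big)\Big\}\longrightarrow0 .
\]
By Step 3, $\liminf_NP(\mathcal E_N)\to1$ as $\kappa\to\infty$. Neither $\mathcal E_N$ nor the right side of (\ref{rem}) depends on how the $N$ observations were batched. This proves (ii). \hfill$\square$

\subsection*{A.3. Proof of Theorem 3}

Since $\Gamma$ is block diagonal, the second block of (\ref{lin}) is
\[
\sqrt{N_k}\,(\hat\beta_k-\beta^0)=A^{-1}N_k^{-1/2}\sum_{i\le N_k}S(W_i;\theta^0)+o_p(1).
\]
By the central limit theorem this converges to $N(0,A^{-1}\operatorname{Var}(S)A^{-1})$. By (\ref{mom}), $J=0$ and $\operatorname{Var}(S)=\phi\mathcal I_\beta$. \hfill$\square$

\subsection*{A.4. Proof of Corollary 4}

Work on the given event. Lemma 1 is purely algebraic and applies with all $e_k=0$. The set $T=\{i:t_i\notin B\}$ is finite. Hence the polynomial $\sum_{i\in T}\{q_i(\theta)-u_i(0)-\nabla u_i(0)\theta\}$ and its derivative are bounded on $B$ by a finite random variable $C$. Enlarge $\tau$ so that it exceeds $8C$ and every element of $T$. Now repeat A.2, using this bound in place of (\ref{der}) and (\ref{tay}) for the indices in $T$.

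For $N_k\ge\tau$ we still have $\|\nabla\Phi\|\le1/2$ on $B$, and $\hat\theta_k\in B$ is a fixed point of $\Phi$ by assumption. So (\ref{rec}) holds with $T$ omitted from the sum and $2C$ added on the right. After adding $4C$ to $K_N$, Step 3 gives (\ref{env}) for all $j\le k$ with $\hat\theta_j\in B$. The right side of (\ref{rem}) gains the term $C/\sqrt N$, which tends to zero. \hfill$\square$

\end{document}
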